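# SUBLINEAR DEPTH IN PARALLEL MASKED GENERATION UNDER SPECTRAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked generator that fills several positions in one round discards the dependence among them. Reading earlier values is known to be necessary for avoiding this error on certain constructed targets. We show that it is sufficient on a broad class, given exact per-position predictions and counting only commit rounds. Consider any target of length $n$ over a fixed alphabet whose spectral independence constant stays at most $\lambda$ along a random reveal order, except with probability $n^{-13}$. One randomized decoder samples it to any fixed total variation error in $\widetilde O(n^{2/3}\lambda^{1/3})$ rounds, without rejecting or revising a value. If every nonzero conditional probability of a symbol is at least $\theta_0$, then $\widetilde O(\sqrt{n\lambda/\theta_0})$ rounds also suffice. Hard constraints are allowed, so uniform bases of any matroid take $\widetilde O(n^{2/3})$ rounds. The values cannot be dispensed with: on a four-symbol target with $\lambda=O(\log n)$, every randomized schedule that ignores them needs $\Omega(n/\log n)$ rounds at a fixed small error. For $\lambda=2$ and a fixed small error, our rates are optimal up to logarithms among decoders that follow a uniformly random order, and arbitrary decoders can require $\Omega(\sqrt n)$ rounds.

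## 1 INTRODUCTION

In each round, a masked generator chooses some unfilled positions, draws them independently from their conditional marginals, and keeps the results. Even perfect marginals give the wrong joint law when the chosen positions are dependent. Anonymous (2026) constructed a target on which this loss is avoided in three rounds by reading earlier values, while schedules that ignore the values need almost linear depth. That target was designed so that a few values announce a safe schedule. A spanning tree or a spin system has no such design. For which targets does access to the values lead to fast and accurate generation?

The general theory bounds the error by adding up the dependence discarded in each round. It gives sublinear depth when the total correlation, dual total correlation, or entropy is sublinear (Li & Cai, 2025; Chen et al., 2026; Cai & Li, 2026). All three are linear in many standard models. Sharper results use particular structure, such as Markov chains, forests, or symmetry (Wen et al., 2026; Kawata et al., 2026; Wu, 2026). To our knowledge, no earlier result gives sublinear depth in this model for all matroids, or for all targets whose conditionals have rapidly mixing Glauber dynamics.

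Our starting point is that the errors of different rounds need not add. A product draw has the correct marginals, so it makes no error on a function that is additive over the batch. We prove that, under spectral independence, the conditional expectation of *any* test of the final output is nearly additive over most batches of a random order. Weak dependence can therefore be discarded in every round, and its effect largely disappears once the order is forgotten. This averaging cannot repair an outcome that the target nearly forbids. The decoder uses the generated values to find the batches at risk of such outcomes, and splits them.

Our contributions are:

- **We prove polynomial speedup under a spectral condition alone.** Over a fixed alphabet and at fixed error, depth is $\widetilde O(n^{2/3}\lambda^{1/3})$. It is $\widetilde O(\sqrt{n\lambda})$ when nonzero marginals are bounded below by a constant (Theorem 4.1). The condition is needed only along typical reveal paths, and it may fail in a few short, fixed time windows.
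- **We show that this speedup requires generated values.** A four-symbol target with logarithmic $\lambda$ and bounded marginals defeats every randomized value-oblivious schedule of depth $o(n/\log n)$ (Theorem 5.1).
- **We bound the room for improvement.** At $\lambda=2$ and a fixed small error, the exponents $1/2$ and $2/3$ are both optimal for random-order decoders. No decoder improves the general exponent below $1/2$ (Theorem 5.2).

## 2 Background and Problem

**Rounds and policies.** We use the model of Anonymous (2026). The target $P$ is a known law on $\Sigma^n$, where $q=|\Sigma|$ is fixed. A history $h$ assigns values to some positions, and it is *extendible* if $P(h)>0$. For a batch $B$ of hidden positions, write $J$ for the law of $X_B$ given $h$ and $K$ for the product of its marginals. A round draws from $K$ and commits the result. Any completion rule may be used after a nonextendible history.

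A *history-aware* policy chooses batches from the history and private randomness. A *value-oblivious* policy cannot read the values. The output law $Q$ is averaged over the policy's randomness. Let $\mathrm{Depth}_\varepsilon(P)$ be the least $T$ for which some history-aware policy always finishes within $T$ rounds and has $\mathrm{TV}(P,Q)\le\varepsilon$. Computation spent choosing batches is not charged. Logarithms are natural, and $\widetilde O$ hides a fixed power of $\log n$ and a constant depending on $q$.

**What spectral independence means.** For an extendible $h$, let $\lambda(h)$ be the least number $\lambda\ge1$ such that

$$\mathrm{Var}\Big(\sum_{i\text{ hidden}}\varphi_i(X_i)\,\Big|\,h\Big)\le\lambda\sum_{i\text{ hidden}}\mathrm{Var}\big(\varphi_i(X_i)\mid h\big)\tag{1}$$

for all real functions $\varphi_i$. Always $\lambda(h)\le n$. A uniform bound on $\lambda(h)$ is the spectral independence of Anari et al. (2020), up to an additive one in the normalization. It permits rigid constraints: disjoint pairs of equal fair bits have $\lambda(h)\le2$.

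We need less than a uniform bound. In the *ideal experiment*, draw $X\sim P$ and an independent uniform ordering $\sigma$ of the positions. Let $h_s$ reveal $X$ at $\sigma_1,\dots,\sigma_s$. Call $P$ **$\lambda$-regular** if

$$\Pr\{\max_s\lambda(h_s)>\lambda\}\le n^{-13}.$$

Following Chen et al. (2021), say that $P$ has **marginal bound $\theta_0$** if every probability $P(X_i=a\mid h)$ at an extendible history is zero or at least $\theta_0$. Every target has marginal bound zero.

**Two ways to account for error.** For a deterministic policy, forward KL error equals the expected sum of $\mathrm{KL}(J\|K)$ over its batches (Ben-Hamu et al., 2025; Wen et al., 2026). For a randomized policy this sum is only an upper bound. Li et al. (2026) and Wu (2026) show that it can be very loose, on constructed mixtures and on count-based targets respectively. We also analyze the averaged law directly. Samplers that verify and reject proposals reach sublinear depth on every target (Anari et al., 2024a; 2025), but those operations are unavailable here.

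**Ideas used from earlier work.** Divide-and-conquer selection by dependence tests appears in Azangulov et al. (2025). Our additive approximation is modeled on the projection of Hájek (1968). Its variance calculation is related to local-to-global arguments for high-dimensional expanders (Alev & Lau, 2020). The telescoping budgets in Appendix B are variants of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

**The question.** We ask whether (1) forces sublinear depth without a dependency graph, symmetry, or full support. Section 3 identifies the cancellation that makes this possible. Section 4 turns it into a decoder, and Section 5 gives the lower bounds.

## 3 When Do Batch Errors Cancel?

**Conditional expectations are nearly additive.** Work in the ideal experiment and fix $u\le n$. Let $g\in[0,M]$ be a function of $X$ and $\sigma_{>u}$, so it does not see the order of the first $u$ positions. Define

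$$G_s=\mathbb E[g\mid\sigma_{>u},h_s],\qquad \varphi_{s,i}=\mathbb E[g\mid\sigma_{>u},h_s,X_i]-G_s,$$

$$R_{s,m}=G_{s+m}-G_s-\sum_{l=1}^m\varphi_{s,\sigma_{s+l}}\qquad(s+m\le u).$$

Put $v_s=\mathbb E(G_{s+1}-G_s)^2$. Orthogonality of martingale increments gives $\sum_{s<u}v_s\le\mathrm{Var}\,g$. Symmetry gives $\mathbb E\varphi_{s,\sigma_{s+l}}^2=v_s$ for $1\le l\le u-s$.

**Lemma 3.1 (Near additivity).** If $P$ is $\lambda$-regular and $2\le m\le u$, then

$$\boxed{\sum_{s=0}^{u-m}(u-m+1-s)\,\mathbb ER_{s,m}^2\le m^2\big(\lambda\,\mathrm{Var}\,g+2M^2n^{-11}\big).}\tag{2}$$

*Proof.* Let $c_s=\mathbb E[\varphi_{s,\sigma_{s+1}}\varphi_{s,\sigma_{s+2}}]$. The tower property gives $\mathbb E[(G_{s+m}-G_s)\varphi_{s,\sigma_{s+l}}]=v_s$ for $l\le m$. Expanding the square,

$$\mathbb ER_{s,m}^2=\sum_{l=0}^{m-1}(v_{s+l}-v_s)+m(m-1)c_s.$$

Put $d=u-s$ and consider $\sum_{l=1}^d\varphi_{s,\sigma_{s+l}}$. Apply (1) when $\lambda(h_s)\le\lambda$, and use $|\varphi_{s,i}|\le M$ otherwise. This gives

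$$dv_s+d(d-1)c_s\le\lambda dv_s+d^2M^2n^{-13},\qquad\text{so}\qquad c_s\le\frac{(\lambda-1)v_s}{d-1}+2M^2n^{-13}.$$

The weights $w_s=(u-m+1-s)_+$ satisfy $w_{s-l}-w_s\le l$. Hence $\sum_sw_s(v_{s+l}-v_s)\le l\,\mathrm{Var}\,g$. They also satisfy $w_s\le d-1$, so $\sum_sw_sc_s\le(\lambda-1)\mathrm{Var}\,g+2M^2n^{-11}$. Adding these bounds proves (2). □

**A batch pays mainly for the nonadditive part.** The product law may put mass where the target has almost none. We separate this mass by writing

$$\widetilde K=\min\{K,2J\},\qquad \mathrm{exc}(J)=\sum_y\big(K(y)-2J(y)\big)_+.$$

Given $\tau,\eta\in(0,1)$, a batch **passes** if

$$\mathrm{KL}(J\|K)\le\tau\qquad\text{and}\qquad\mathrm{exc}(J)\le\eta.\tag{3}$$

Set $\kappa=\eta\log(e/\eta)$. We write $\nu(G)$ for the integral of $G$ against a measure $\nu$.

**Lemma 3.2 (One passing batch).** Let $G\ge0$ be a function on the support of $J$, with mean $\bar G$. Put $\varphi_i=\mathbb E_J[G\mid y_i]-\bar G$, $R=G-\bar G-\sum_i\varphi_i$, and $b^2=\sum_i\mathbb E_J\varphi_i^2$. If the batch passes, then, with norms in $L^2(J)$,

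$$\widetilde K(G)\le\bar G+\sqrt{6\tau}\,\|G-\bar G\|,\tag{4}$$

$$\widetilde K(G)\le(1+\kappa)\bar G+\kappa b+\sqrt{6\tau}\,\|R\|.\tag{5}$$

*Proof.* For $r\ge0$ we have $(\min\{r,2\}-1)^2\le6(\sqrt r-1)^2$. Also $\sum(\sqrt J-\sqrt K)^2\le\mathrm{KL}(J\|K)$. Cauchy–Schwarz therefore gives $(\widetilde K-J)(F)\le\sqrt{6\tau}\|F\|$ for every $F$. Taking $F=G-\bar G$ proves (4), since $\widetilde K$ has mass at most one.

Let $\Phi=\sum_i\varphi_i$ and $\nu=K-\widetilde K$, a measure of mass $x\le\eta$. Since $J$ and $K$ have the same marginals,

$$(\widetilde K-J)(\bar G+\Phi)=-\nu(\bar G+\Phi)\le\nu(-\Phi).$$

Put $c=\bar G+b$. We may assume $c,x>0$. Each $-\varphi_i/c$ is at most one, and $e^z\le1+z+z^2$ for $z\le1$. Independence under $K$ gives $K(e^{-\Phi/c})\le e^{b^2/c^2}\le e$. Jensen's inequality for the probability measure $\nu/x\le K/x$ now gives $\nu(-\Phi)\le cx\log(e/x)\le\kappa c$. Adding the bound for $F=R$ proves (5). □

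## 4 Spectrally Independent Fixed-Alphabet Targets

### 4.1 One decoder, two rates

**Theorem 4.1 (Sublinear depth).** Fix $q$. Let $n\ge2$, $\lambda\ge1$, and $0<\varepsilon<1$. If $P$ is a $\lambda$-regular law on $\Sigma^n$ with marginal bound $\theta_0\in[0,1]$, then

$$\boxed{\mathrm{Depth}_\varepsilon(P)=\widetilde O(\varepsilon^{-3}D),\qquad D=\min\Big\{n^{2/3}\lambda^{1/3},\ \sqrt{n\lambda/\theta_0}\Big\}.}$$

The second term is read as infinite when $\theta_0=0$.

The theorem also constrains every hard target. Suppose a family over a fixed alphabet needs $n^{1-o(1)}$ rounds at fixed error. Then, with probability more than $n^{-13}$, a random reveal path reaches a history with $\lambda(h)\ge n^{1-o(1)}$. At that history, some additive statistic has nearly the largest variance that its summands allow.

**The decoder.** Draw a uniform order $\sigma$, and identify the interval $(s,t]$ with the positions $\sigma_{s+1},\dots,\sigma_t$. Process $(0,n]$ by the following rule.

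1. If the interval passes (3) at the current history, commit it in one round.
2. Otherwise split it at a uniformly random interior gap. Process the left part, then the right part.

Single positions always pass. If a history becomes nonextendible, finish in one more round. We choose $\tau$ and $\eta$, and impose a round cap, in Section 4.4.

To realize the random splits, give the gaps $1,\dots,n-1$ independent uniform marks $U_t\in(0,1)$, set $U_0=U_n=0$, and always split at the smallest interior mark. Call $(s,t]$ a *node* if $U_s$ and $U_t$ are smaller than all its interior marks. Only nodes are tested. An interval of length $m$ is a node with probability $2/(m(m+1))$ if neither endpoint is $0$ or $n$, and with probability $1/m$ if exactly one is.

Whenever a round begins with $s$ positions revealed, it commits the longest passing node with left endpoint $s$. The batch is thus a function of the state

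$$\Xi_s=(h_s,\sigma_{>s},U_{\ge s}).$$

This state does not record the order in which the revealed positions were filled.

### 4.2 A surviving run with bounded density

For the analysis only, we kill some runs. After a batch draws $y$, the run survives with probability $(1-\kappa)\widetilde K(y)/K(y)$. We then thin the runs arriving at each state so that their density, relative to the ideal experiment with independent marks, is at most $M=n^3$.

Precisely, let $I_{s,t}$ indicate that the batch chosen at $\Xi_s$ is $(s,t]$. Let $f_{s,t}=(1-\kappa)\widetilde K/J$, evaluated at the values of $X$ on that batch. Starting from $\rho_0=1$, define

$$\rho_t^-=\sum_{s<t}\mathbb E[\rho_sI_{s,t}f_{s,t}\mid\Xi_t],\qquad\rho_t=\min\{\rho_t^-,M\}.\tag{6}$$

A run arriving alive at time $t$ is retained with probability $\rho_t/\rho_t^-$. By induction, $\rho_t$ is the density of the states of retained runs that have a round boundary at $t$. In particular,

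$$Q(x)\ge P(x)\rho_n(x),$$

and $p_\dagger=1-\mathbb E\rho_n$ is the probability of being killed.

**Proposition 4.2 (Density bound).** Let $P$ be $\lambda$-regular and $n$ sufficiently large. For a suitable absolute constant $C_0$, put

$$\alpha=C_0\big(\kappa\sqrt n+\sqrt{\lambda\tau}\,\log^{3/2}n\big).$$

If $\alpha\le1/2$, then for every $1\le u\le n$, almost surely,

$$\mathbb E[\rho_u^2\mid U_{\ge u}]\le\mathbb E[\rho_u^-\rho_u\mid U_{\ge u}]\le2.$$

Moreover, $\sqrt{\mathrm{Var}\,\rho_n}\le\alpha+\sqrt{p_\dagger+n^{-2}}$.

The proof, in Appendix A, uses the density $\rho_u$ itself as the test function in Lemma 3.1. The number of rounds does not appear in $\alpha$. For constant $\lambda$, each of polynomially many rounds may therefore discard an inverse-polylogarithmic amount of dependence.

### 4.3 Why few tests fail

Let $F_{s,m}$ be the probability, in the ideal experiment, that $(s,s+m]$ fails (3) at $h_s$.

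**Proposition 4.3 (Failed tests).** Let $P$ be $\lambda$-regular, $n$ sufficiently large, $1/n\le\theta\le1$, and $\eta\ge2n^{-10}$. Put $\iota=0$ if $P$ has marginal bound $\theta$, and $\iota=1$ otherwise. Then

$$\sum_{m=2}^n\frac1{m^2}\sum_{s=0}^{n-m}\sqrt{F_{s,m}}=\widetilde O\left(\sqrt{\frac n\tau}+\sqrt{\frac n\theta}+\iota\sqrt{\frac{n\theta}\eta}+\Big(\frac{n\lambda}{\theta\eta}\Big)^{1/3}\right).$$

The difficulty is the excess test, because $\eta$ must be smaller than the reciprocal of the depth. Appendix B separates three sources of excess. Strong interactions between two common symbols are infrequent enough to be split. Symbols of probability below $\theta$ carry little mass. Interactions among three or more positions are controlled by a second use of Lemma 3.1.

### 4.4 From failed tests to rounds

*Proof of Theorem 4.1.* Sequential decoding is exact, so assume that $n$ is large and $\varepsilon^{-3}D<n$. Then $\lambda<n$, $\sqrt n\le D\le n$, and $\varepsilon\ge n^{-1/6}$. Set

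$$\theta=\max\{\theta_0,(\lambda/n)^{1/3}\},\qquad\tau=\frac{\varepsilon^2}{\lambda\log^4n},\qquad\eta=\frac{\varepsilon^4}{D\log^An},$$

where $A\ge4$ is a constant chosen below. We have $D^2=n\lambda/\theta$, and either $\iota=0$ or $n\theta=D$. Also $\kappa=O(\eta\log n)$, so $\alpha=o(\varepsilon)$. All estimates in this proof are uniform in $P,\lambda,\theta_0$, and $\varepsilon$.

Let $N$ be the expected number of tests that fail while the run is alive. Whether an interval is a node depends only on the marks, and whether it fails does not depend on them. Conditioning on the marks and using Cauchy–Schwarz with Proposition 4.2 gives

$$N\le\sqrt2\sum_{s,m}\Pr\{(s,s+m]\text{ is a node}\}\sqrt{F_{s,m}}.$$

Nodes touching $0$ or $n$ contribute $O(\log n)$. Proposition 4.3 bounds the others, so

$$1+N\le\bar N:=\varepsilon^{-2}D\log^{C_1+A/2}n$$

for large $n$, where $C_1\ge0$ does not depend on $A$. Take $A=2C_1+4$.

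The number of rounds begun alive is at most one more than the number of failed tests. Each round kills with probability at most $\kappa+\eta\le2\kappa$. Thinning at time $t$ removes mass $\mathbb E(\rho_t^--M)_+\le\mathbb E[\rho_t^-\rho_t]/M\le2/M$. Hence

$$p_\dagger\le2\kappa\bar N+2n^{-2}=o(\varepsilon^2).$$

Proposition 4.2 now gives

$$\mathrm{TV}(P,Q)\le\mathbb E(1-\rho_n)_+\le p_\dagger+\sqrt{\mathrm{Var}\,\rho_n}=o(\varepsilon).$$

Finally, let $T=\lceil2\bar N/\varepsilon\rceil$. By Markov's inequality, the decoder exceeds $T$ rounds with probability at most $p_\dagger+\varepsilon/2$. On those runs, commit all remaining positions in round $T+1$. The capped decoder has error at most $\varepsilon$. □

### 4.5 Targets that satisfy the condition

**Corollary 4.4 (Standard families).** At any fixed error:

1. Uniform bases of any matroid on $n$ elements have depth $\widetilde O(n^{2/3})$. This includes uniform spanning trees of any connected graph with $n$ edges.
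2. Every determinantal process on $n$ points with a real symmetric kernel has depth $\widetilde O(n^{2/3})$.
3. Over a fixed alphabet, suppose Glauber dynamics has spectral gap at least $1/(\lambda r)$ at every extendible history with $r\ge1$ hidden positions, where $\lambda\ge1$. Then the depth is $\widetilde O(n^{2/3}\lambda^{1/3})$.
4. The hard-core model on $n$ vertices, with fixed maximum degree and fixed fugacity below the tree uniqueness threshold, has depth $\widetilde O(\sqrt n)$.

*Proof.* (1) The basis generating polynomial of a matroid is log-concave on the positive orthant (Anari et al., 2018). At the all-ones vector this says $\mathrm{Cov}(X)\preceq\mathrm{diag}(p)$, where $p=\mathbb EX$. The dual matroid gives $\mathrm{Cov}(X)\preceq\mathrm{diag}(1-p)$. Splitting $a_i=(1-p_i)a_i+p_ia_i$ yields

$$\mathrm{Var}\sum_ia_iX_i\le2\sum_ia_i^2\big[(1-p_i)^2p_i+p_i^2(1-p_i)\big]=2\sum_i\mathrm{Var}(a_iX_i).$$

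Conditioning passes to a minor, so $\lambda(h)\le2$.

(2) The class is closed under conditioning (Lyons, 2003). For a kernel $0\preceq H\preceq I$, the off-diagonal covariances are $-H_{ij}^2$, and $\sum_{j\ne i}H_{ij}^2\le H_{ii}(1-H_{ii})$. Thus $\lambda(h)\le2$.

(3) The gap assumption reads $\mathrm{Var}\,f\le\lambda\sum_i\mathbb E\,\mathrm{Var}(f\mid X_{-i})$. For additive $f$ this implies (1), as observed by Anari et al. (2024b).

(4) Anari et al. (2020) bound $\lambda(h)$ by a constant in this regime. Bounded degree and fixed fugacity give a constant marginal bound. □

### 4.6 Robustness to short critical windows

A target may make a global choice during a short stage of generation. The spectral condition is not needed during that stage.

**Corollary 4.5 (Critical windows).** Let $P$ have marginal bound $\theta_0$. Suppose $\mathcal W\subseteq\{0,\dots,n-1\}$ is a fixed union of $k$ intervals and $\Pr\{\max_{s\notin\mathcal W}\lambda(h_s)>\lambda\}\le n^{-15}$. Then

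$$\mathrm{Depth}_\varepsilon(P)\le|\mathcal W|+\widetilde O\big((k+1)^4\varepsilon^{-3}D\big).$$

*Proof.* As before, assume $n$ is large and $\varepsilon\ge n^{-1/6}$. Draw $\sigma$, and reveal $\sigma_{s+1}$ alone for each $s\in\mathcal W$. For each remaining stretch, condition on its initial history and its unordered set of positions. Run the capped decoder on that conditional law, with a fresh order and error $\varepsilon/(2k+2)$.

Restricting to fewer coordinates preserves (1) and the marginal bound. By Markov's inequality, the conditional law is $\lambda$-regular except with ideal probability $n^{-2}$. There are at most $\min\{k+1,n\}$ stretches. Coupling with the ideal experiment one stretch at a time gives total error at most $\varepsilon/2+1/n\le\varepsilon$. □

## 5 The Limits: Key–Value Records and One-Hot Blocks

### 5.1 Values remain necessary

Let $N=2^k$ and $n=Nk$. The target consists of $N$ records with $k$ coordinates each, and every coordinate holds a key bit and a pad bit. Draw a uniform function $f:\{0,1\}^k\to\{0,1\}$, which is not part of the output. Each record independently receives a uniform key $a\in\{0,1\}^k$ and uniform pad bits whose parity is $f(a)$. An output is valid exactly when records with equal keys have equal parities.

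**Theorem 5.1 (Separation within the class).** For large $N$, this four-symbol target is $(1+\log n)$-regular and has marginal bound $1/4$. Every randomized value-oblivious policy with at most $N/3=\Theta(n/\log n)$ rounds has TV error greater than $1/30$.

Theorem 4.1 gives depth $\widetilde O(\sqrt n)$ at fixed error for every target with these parameters. The construction borrows parity shares and the comparison of finishing rounds from Anonymous (2026). Here the conflicts come from local key collisions, with no global route to discover, and this keeps $\lambda$ small throughout generation.

### 5.2 How far the exponents can fall

For $m$ dividing $n$, let $P_{n,m}$ consist of $n/m$ independent binary blocks of size $m$, each with a single one in a uniform position. A *random-order policy* draws a uniform $\sigma$ and always commits the next interval of $\sigma$. The interval's length may depend arbitrarily on $\sigma$, the values, and private randomness.

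**Theorem 5.2 (Depth lower bounds).** For $m\ge2$, the target $P_{n,m}$ has marginal bound $1/m$ and satisfies $\lambda(h)\le2$ at every extendible history. There is an absolute $c>0$ such that, for large $n$:

1. if $n=m^2$, then $\mathrm{Depth}_{1/2}(P_{n,m})\ge\sqrt n/125$;
2. if $2\le m\le n^{1/3}$, every random-order policy with TV error at most $c$ needs at least $c\sqrt{nm}$ rounds.

Part 2 matches Theorem 4.1 up to logarithms, from $\sqrt n$ at $m=2$ to $n^{2/3}$ at $m=n^{1/3}$. Part 1 is the randomized TV counterpart of a bound that Wen et al. (2026, Theorem 16) prove for deterministic policies in KL. Appendix C proves both theorems of this section.

Some restriction on the alphabet is also necessary. Uniform permutations have $\lambda(h)\le2$ and $q=n$, and they need linearly many rounds at fixed error (Anonymous, 2026, Section 5).

## 6 Conclusion

Over a fixed alphabet and at fixed error, spectral independence with $\lambda\le n^{1-c}$ along typical reveal paths gives a polynomial reduction in decoding depth. A random order averages out weak dependence, and generated values locate the conflicts that averaging cannot repair. For constant $\lambda$ and unrestricted decoders, our bounds leave the worst-case exponent between $1/2$ and $2/3$. We do not prove that the dependence on $\lambda$ is optimal, and we do not treat learned marginals or the cost of evaluating the tests.

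## REFERENCES

Vedat Levi Alev and Lap Chi Lau. Improved analysis of higher order random walks and applications. In *STOC*, 2020.

Nima Anari, Shayan Oveis Gharan, and Cynthia Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

Nima Anari, Kuikui Liu, and Shayan Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

Nima Anari, Ruiquan Gao, and Aviad Rubinstein. Parallel sampling via counting. *arXiv:2408.09442*, 2024a.

Nima Anari, Vishesh Jain, Frederic Koehler, Huy Tuan Pham, and Thuy-Duong Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In *SODA*, 2024b.

Nima Anari, Carlo Baronio, CJ Chen, Alireza Haqi, Frederic Koehler, Anqi Li, and Thuy-Duong Vuong. Parallel sampling via autospeculation. *arXiv:2511.07869*, 2025.

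Anonymous. Near-linear adaptivity gaps in parallel masked generation. Submitted to ICLR 2027, 2026.

Iskander Azangulov, Teodora Pandeva, Niranjani Prasad, Javier Zazo, and Sushrut Karmalkar. Parallel sampling from masked diffusion models via conditional independence testing. *arXiv:2510.21961*, 2025.

Heli Ben-Hamu, Itai Gat, Daniel Severo, Niklas Nolte, and Brian Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. In *NeurIPS*, 2025.

Changxiao Cai and Gen Li. Confidence-based decoding is provably efficient for diffusion language models under random ordering. *arXiv:2603.22248*, 2026.

Sitan Chen, Kevin Cong, and Jerry Li. Optimal inference schedules for masked diffusion models. In *COLT*, 2026.

Zongchen Chen, Kuikui Liu, and Eric Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In *STOC*, 2021.

Jaroslav Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 39, 1968.

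Ryotaro Kawata, Satoshi Hayakawa, and Taiji Suzuki. Counterfactual probing for parallel unmasking with hidden forest structure. *arXiv:2609.37841*, 2026.

Da Li, Bo Jin, and Xiaopeng Wei. Randomization beyond deterministic adaptivity in parallel sampling. *arXiv:2610.03335*, 2026.

Gen Li and Changxiao Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. *arXiv:2505.21400*, 2025.

Russell Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Chuling Wen, Weijie Liang, Jian Lu, and Zhouchen Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. *arXiv:2608.25505*, 2026.

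Tianyi Wu. KL before and after mixing: A round-complexity separation in parallel sampling. *arXiv:2610.13924*, 2026.

## A Proof of the Density Bound

We prove Proposition 4.2 by induction on $u$, starting from $\rho_0=1$. Fix $U_{\ge u}$, and condition all expectations below on these marks. Take $g=\rho_u$. This is a function of $X$ and $\sigma_{>u}$ with values in $[0,n^3]$, so Section 3 applies. Each $G_s$ is a nonnegative function of $\Xi_s$. Also $\mathbb Eg\le1$, because $\mathbb Eg$ is the conditional probability of being retained at time $u$.

**One transition.** Let $s<t\le u$ and $m=t-s$. Given $\Xi_s$, the values on $(s,t]$ have law $J$. Apply Lemma 3.2 to $G=G_t$ and use $(1-\kappa)(1+\kappa)\le1$. On the event $I_{s,t}=1$,

$$\mathbb E[f_{s,t}G_t\mid\Xi_s]\le G_s+d_{s,t},$$

where $d_{s,t}=0$ if $m=1$, and otherwise

$$d_{s,t}=\begin{cases}\kappa\Big(\sum_{l=1}^m\mathbb E[\varphi_{s,\sigma_{s+l}}^2\mid\Xi_s]\Big)^{1/2}+\big(6\tau\,\mathbb E[R_{s,m}^2\mid\Xi_s]\big)^{1/2},&0<s<t<u,\\[4pt]\big(6\tau\,\mathbb E[(G_t-G_s)^2\mid\Xi_s]\big)^{1/2},&s=0\text{ or }t=u.\end{cases}$$

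**Telescoping.** By (6), for $1\le t\le u$,

$$\mathbb E[\rho_tG_t]\le\mathbb E[\rho_t^-G_t]\le\sum_{s<t}\mathbb E[\rho_sI_{s,t}(G_s+d_{s,t})].$$

Sum over $t$, keeping the middle expression when $t=u$. Since $\sum_tI_{s,t}\le1$, the terms $\mathbb E[\rho_sG_s]$ with $0<s<u$ cancel. We obtain

$$\mathbb E[\rho_u^-g]\le\mathbb Eg+\sum_{s<t\le u}\mathbb E[\rho_sI_{s,t}d_{s,t}].\tag{7}$$

**Summing the errors.** Bound $I_{s,t}$ by the indicator that $(s,t]$ is a node. That indicator is a function of $U_{\ge s}$, while $d_{s,t}$ does not depend on the marks before $u$. Conditioning on $U_{\ge s}$ and using the induction hypothesis gives

$$\mathbb E[\rho_sI_{s,t}d_{s,t}]\le\sqrt2\,\Pr\{(s,t]\text{ is a node}\}\,(\mathbb Ed_{s,t}^2)^{1/2}.$$

The node probabilities with $s=0$ or $t=u$ sum to $O(\log n)$. These terms contribute $O(\log n\sqrt{\tau\,\mathrm{Var}\,g})$. Every other node probability is at most $2/m^2$, and for those terms

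$$(\mathbb Ed_{s,t}^2)^{1/2}\le\kappa\sqrt{mv_s}+\sqrt{6\tau\,\mathbb ER_{s,m}^2}.$$

Cauchy–Schwarz gives $\sum_s\sqrt{v_s}\le\sqrt{n\,\mathrm{Var}\,g}$. Applied with the weights in (2), it also gives

$$\sum_s\sqrt{\mathbb ER_{s,m}^2}\le m\sqrt{(1+\log n)(\lambda\,\mathrm{Var}\,g+2n^{-5})}.$$

Now use $\sum_mm^{-3/2}=O(1)$ and $\sum_{m\le n}m^{-1}=O(\log n)$. For a suitable $C_0$ and large $n$, inequality (7) becomes

$$\mathbb Eg^2\le\mathbb E[\rho_u^-g]\le\mathbb Eg+\alpha\sqrt{\mathrm{Var}\,g}+n^{-2}.\tag{8}$$

Put $x^2=\mathbb Eg^2$. Then $x^2\le5/4+x/2$, which forces $x^2\le2$. The right side of (8) is therefore at most $5/4+\sqrt2/2<2$, completing the induction.

At $u=n$, subtract $(\mathbb Eg)^2$ from (8). This gives $\mathrm{Var}\,\rho_n\le p_\dagger+\alpha\sqrt{\mathrm{Var}\,\rho_n}+n^{-2}$, and solving the quadratic inequality proves the last claim. □

## B Proof of the Bound on Failed Tests

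### B.1 Three batch statistics and their budgets

Fix an extendible history $h$ and an ordered batch, labeled $1,\dots,m$, with marginals $p_i$. Sums over symbols include only those of positive probability. A symbol $a$ at position $i$ is *rare* if $p_i(a)<\theta$, and *common* otherwise. Put

$$\psi(x)=\min\{x^2,|x|\},\qquad\omega_i(a)=\min\{1,p_i(a)/\theta\},$$

$$c_{ij}(a,a')=\frac{P(X_i=a,X_j=a'\mid h)}{p_i(a)p_j(a')}-1,\qquad\Delta_j(a)=\frac{P(X_j=a\mid h,x_{<j})}{p_j(a)}-1,$$

$$r_j(a)=p_j(a)\Big(\Delta_j(a)-\sum_{i<j}c_{ij}(x_i,a)\Big).$$

Define

$$\mathcal A=\sum_{i<j}\sum_{a,a'}\omega_i(a)p_j(a')\psi(c_{ij}(a,a')),\qquad\mathcal B=\sum_{j,a}\omega_j(a)\mathbb E_J\psi(\Delta_j(a)),\qquad\mathcal C=\sum_{j,a}\mathbb E_Jr_j(a)^2.$$

**Lemma B.1 (Budgets).** Under the assumptions of Proposition 4.3, evaluate these statistics for $(s,s+m]$ at $h_s$ in the ideal experiment. With sums over $0\le s\le n-m$,

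$$\sum_s\mathbb E\,\mathrm{KL}(J\|K)\le m^2\log q,\qquad\sum_s\mathbb E(\mathcal A+\mathcal B)=O(qm^2\log n),\qquad\sum_s(n-m+1-s)\mathbb E\mathcal C\le2\lambda m^3.$$

*Proof.* Let $H_s$ be the expected entropy of $P(X_{\sigma_n}\in\cdot\mid h_s)$ for $s<n$. It is nonincreasing and lies in $[0,\log q]$. The chain rule and symmetry give $\mathbb E\,\mathrm{KL}(J\|K)=\sum_{l<m}(H_s-H_{s+l})$. Summing over $s$ proves the first bound.

For the second, let $\beta=1/\log n\le1/2$. Since $\theta\ge1/n$, we have $\omega_i(a)\le(p_i(a)/\theta)^\beta\le e\,p_i(a)^\beta$. Concavity gives $(1+x)^\beta\le1-2\beta+2\beta\sqrt{1+x}$ for $x\ge-1$. Hence

$$1+\beta x-(1+x)^\beta\ge\beta(\sqrt{1+x}-1)^2\ge\beta\psi(x)/6.$$

Suppose further reveals change a conditional probability $p$, of weight $\omega$, to $p'=p(1+x)$. Then $\mathbb Ex=0$, so

$$\omega\,\mathbb E\psi(x)\le(6e/\beta)\big(p^\beta-\mathbb E(p')^\beta\big).$$

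The potential $\Gamma_s=\mathbb E\sum_aP(X_{\sigma_n}=a\mid h_s)^\beta$ is nonincreasing and lies in $[1,q]$. By symmetry, the $j$th term of $\mathcal B$ has expectation at most $(6e/\beta)(\Gamma_s-\Gamma_{s+j-1})$. The number $c_{ij}(a,a')$ is the relative change in $p_i(a)$ caused by revealing $X_j=a'$. Each pair in $\mathcal A$ therefore contributes at most $(6e/\beta)(\Gamma_s-\Gamma_{s+1})$ in expectation. Summing over $s$ proves the second bound.

For the third, note that $r_1=r_2=0$. For $j\ge3$, apply Lemma 3.1 with $g=\mathbf 1\{X_{\sigma_n}=a\}$, $u=n-1$, and $M=1$. By symmetry, $r_j(a)$ has the law of $R_{s,j-1}$, whose weight in (2) is $n-j+1-s\ge n-m+1-s$. The variances of these indicators sum over $a$ to at most one. Summing over $j$ and $a$ gives at most $m^3(\lambda+2qn^{-11})\le2\lambda m^3$. □

### B.2 Controlling the excess

**Lemma B.2 (Excess bound).** Let $n$ be large and $\gamma=20\log n$. If $\mathcal A\le\theta/\gamma^4$, then

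$$\mathrm{exc}(J)\le n^{-10}+144\gamma^2\big(\mathcal C/\theta+\iota\theta(\mathcal A+\mathcal B)\big).$$

*Proof.* Draw $x\sim K$, and let $L_j=J(x_{\le j})/K(x_{\le j})$. Let $\zeta$ be the first $j$ with $L_j<1/2$, or infinity if there is none. Then $\mathrm{exc}(J)\le K(\zeta\le m)$. On $\{j\le\zeta\}$ we have $K(x_{<j})\le2J(x_{<j})$. Thus $\Delta_j$ is defined there, and $L_j=L_{j-1}(1+\Delta_j(x_j))$.

For an array $z=(z_j(a))$, write

$$\|z\|^2=\sum_{j,a}p_j(a)z_j(a)^2,\qquad\Psi(z)=\sum_{j,a}p_j(a)\psi(z_j(a)).$$

*Splitting the pair terms.* For common $(j,a')$, divide the coefficients $c_{ij}(a,a')$ into three parts:

- $c^{(1)}$ keeps those with $(i,a)$ common;
- $c^{(2)}$ keeps those with $(i,a)$ rare and $|c_{ij}(a,a')|\le1$;
- $c^{(3)}$ keeps the rest.

Define

$$Y_j^{(l)}(a')=\sum_{i<j}\Big(c_{ij}^{(l)}(x_i,a')-\mathbb E_Kc_{ij}^{(l)}(x_i,a')\Big),$$

and put $Y_j^{(l)}(a')=0$ for rare $(j,a')$. Since $\mathbb E_Kc_{ij}(x_i,a')=0$, on common entries we have

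$$\Delta_j=Y_j^{(1)}+Y_j^{(2)}+Y_j^{(3)}+r_j/p_j.$$

Let $Y=Y^{(1)}$ and $Z_j=(\Delta_j-Y_j)\mathbf 1\{j\le\zeta\}$.

*The remainder is small in expectation.* A rare symbol has $p_i(a)=\theta\omega_i(a)$. Rare entries therefore contribute at most $2\theta\mathcal B$ to $\mathbb E_K\Psi(Z)$. Bound $Y^{(2)}$ by its variance, using independence under $K$, and bound $Y^{(3)}$ by its first absolute moment. This gives

$$\mathbb E_K\Psi(Y^{(2)})+\mathbb E_K\Psi(Y^{(3)})\le2\theta\mathcal A.$$

All these terms vanish when $\iota=0$. On common entries, $p_j\psi(r_j/p_j)\le r_j^2/\theta$, so the residuals with $j\le\zeta$ contribute at most $2\mathcal C/\theta$. Since $\psi(a+b+c)\le9(\psi(a)+\psi(b)+\psi(c))$,

$$\mathbb E_K\Psi(Z)\le z_0:=18\big(\mathcal C/\theta+\iota\theta(\mathcal A+\mathcal B)\big).$$

The row $Z_j$ depends only on $x_{<j}$, and $x_j$ has law $p_j$ independently of it. Two applications of Markov's inequality show that, except with probability $8\gamma^2z_0$,

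$$\Psi(Z)\le\frac1{4\gamma^2}\qquad\text{and}\qquad|Z_j(x_j)|\le\frac1{2\gamma}\ \text{ for all }j.\tag{9}$$

*The main term concentrates.* When both symbols are common, $\theta\psi(c_{ij})\le\mathcal A<\theta$, so $\psi(c_{ij})=c_{ij}^2$. Let $d_i(a)$ be the array $(c_{ij}^{(1)}(a,a'))_{j>i,\,a'}$, with zeros in all other entries. Then $\sum_i\max_a\|d_i(a)\|^2\le\mathcal A$. It follows that $\mathbb E_K\|Y\|\le\sqrt{\mathcal A}$. Changing $x_i$ changes $\|Y\|$ by at most $2\max_a\|d_i(a)\|$.

The bounded differences inequality (McDiarmid, 1989) gives $K(\|Y\|>(1+t)\sqrt{\mathcal A})\le e^{-t^2/2}$. Take $1+t=\gamma/2$. Except with probability $n^{-\omega(1)}$, we have $\|Y\|\le\sqrt\theta/(2\gamma)$. Since $Y$ is supported on common entries, this implies

$$\Psi(Y)\le\frac1{4\gamma^2}\qquad\text{and}\qquad\max_{j,a}|Y_j(a)|\le\frac1{2\gamma}.\tag{10}$$

*A negative moment finishes the proof.* Put $V_j=\sum_{i\le j}\sum_ap_i(a)\psi(\Delta_i(a))$. Under (9) and (10), every $j\le\min\{\zeta,m\}$ satisfies $\Delta_j(x_j)\ge-1/\gamma$ and $V_j\le4(\Psi(Y)+\Psi(Z))\le2/\gamma^2$.

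There is an absolute $C$ such that, for all $x\ge-1$,

$$(1+x)^{-\gamma}\mathbf 1\{x\ge-1/\gamma\}\le1-\gamma x+C\gamma^2\psi(x).$$

This is Taylor's theorem on $[-1/\gamma,1]$ and is immediate elsewhere. Since $\Delta_j(x_j)$ has conditional mean zero under $K$, the process

$$L_j^{-\gamma}e^{-C\gamma^2V_j}\,\mathbf 1\{\Delta_i(x_i)\ge-1/\gamma\text{ for all }i\le j\},$$

stopped at $\zeta$, is a nonnegative supermartingale starting at one. The event that (9) and (10) hold and $\zeta\le m$ therefore has probability at most $e^{2C}2^{-\gamma}=o(n^{-10})$. Adding the exceptional probabilities proves the lemma. □

### B.3 Summing over intervals

By Lemma B.2 and $\eta\ge2n^{-10}$, a failed interval satisfies at least one of

$$\mathrm{KL}(J\|K)>\tau,\qquad\mathcal A>\theta/\gamma^4,\qquad144\gamma^2\iota\theta(\mathcal A+\mathcal B)>\eta/4,\qquad144\gamma^2\mathcal C/\theta>\eta/4.$$

Let $F'_{s,m}$ be the probability that one of the first three holds, and $F''_{s,m}$ the probability of the last. Markov's inequality and Lemma B.1 give

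$$\sum_sF'_{s,m}\le m^2\,\widetilde O\Big(\frac1\tau+\frac1\theta+\frac{\iota\theta}\eta\Big),\qquad\sum_s(n-m+1-s)F''_{s,m}\le m^3\,\widetilde O\Big(\frac\lambda{\theta\eta}\Big).$$

The inequality $\sum_s\sqrt{F'_{s,m}}\le(n\sum_sF'_{s,m})^{1/2}$, summed against $m^{-2}$, gives the first three terms of Proposition 4.3. Weighted Cauchy–Schwarz gives

$$\sum_s\sqrt{F''_{s,m}}\le\min\{n,m^{3/2}\sqrt E\},\qquad E=\widetilde O\big(\lambda/(\theta\eta)\big).$$

Split the sum against $m^{-2}$ at $m=(n^2/E)^{1/3}$. Each part is $O((nE)^{1/3})$, which is the fourth term. □

## C Proofs of the Lower Bounds

Throughout, we use $\mathrm{TV}(P,Q)\ge1-Q(\operatorname{supp}P)$.

### C.1 Key–value records

**Conditional structure.** The revealed pads of an incomplete record are uniform, whatever its key and $f$ may be. Given an extendible history, $f$ is therefore fixed at the keys of complete records and independently uniform elsewhere. Hidden key bits are independent fair bits, independent of $f$. The hidden pads of each incomplete record are uniform subject to its parity equation.

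A hidden coordinate is uniform unless it is the only hidden coordinate of its record. In that case its key bit is fair, and its pad, given the key bit, is fair or determined. This proves the marginal bound $1/4$.

Two hidden coordinates can be dependent only in two cases. They may be the only two hidden coordinates of one record. Otherwise each must be the only hidden coordinate of its record, and the two records must have a possible key in common.

In the ideal experiment, fix $\sigma$, a time $s$, and the true key of a record with one hidden coordinate. Another such record shares a possible key with it only if its own true key lies in a specified set of at most four values. The number of these records is stochastically dominated by $\mathrm{Bin}(N,4/N)$. It exceeds $\log n$ with probability $n^{-\omega(1)}$.

A union bound over times and records shows that the pairwise dependence graph always has degree at most $\log n$, except with probability $n^{-\omega(1)}$. Bounding each covariance by the average of the two variances gives $\lambda(h_s)\le1+\log n$.

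**Oblivious schedules.** Condition on the policy's randomness, which fixes the finishing round of every record. Key bits are fair at all extendible histories. We may therefore draw all keys in advance and draw each pad from its singleton law given the key bit.

Let $\mu N$ be the number of pairs of records with the same finishing round. With $T\le N/3$ rounds, convexity gives $\mu\ge(N/T-1)/2\ge1$. Let $Y$ count those pairs that share a key held by no third record. Such pairs are disjoint, so

$$\mu/e\le\mathbb EY=\mu(1-1/N)^{N-2}\le\mu,\qquad\mathbb E[Y(Y-1)]\le\mu^2.$$

Thus $\Pr\{Y\ge1\}\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-2}/2$.

Fix keys with such a pair, and suppose the history is still extendible when its finishing round begins. No complete record has their key. The last pads of both records are then independent fair draws, and the parities disagree with probability $1/2$. The output is invalid with probability at least $e^{-2}/4>1/30$. Averaging over the policy's randomness proves Theorem 5.1. □

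### C.2 One-hot blocks under arbitrary policies

Call a block *open* if its one has not appeared. An open block with $r$ hidden positions draws each selected position as a one with probability $1/r$. This gives the marginal bound. For $r\ge2$,

$$\mathrm{Var}\sum_ia_iX_i\le\frac1r\sum_ia_i^2\le2\sum_i\mathrm{Var}(a_iX_i).$$

Blocks are conditionally independent, so $\lambda(h)\le2$.

Consider one block and $T\le m/4$ rounds. A deterministic strategy specifies the batch sizes $b_1,b_2,\dots$ used while the block is open. Look at the batches that begin before $m/2$ positions have been revealed. Each is reached with the block open with probability at least $(1-2/m)^{m/2}\ge1/4$. It then draws exactly two ones with probability at least $b_i(b_i-1)/(2em^2)$.

These batches contain at least $m/2$ positions in total, so $\sum_ib_i(b_i-1)\ge m^2/(8T)$. Every strategy for the block therefore fails with probability at least $1/(64eT)$.

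Now let $n=m^2$. For each block, take its optimal success probability given its state and the remaining rounds. Draws in different blocks are independent within a round, so the product of these probabilities is a supermartingale under every policy. Hence

$$Q(\operatorname{supp}P)\le e^{-m/(64eT)}.$$

Error at most $1/2$ forces $T\ge m/(64e\log2)\ge m/125$, proving part 1 of Theorem 5.2.

### C.3 One-hot blocks under a random order

Let $2\le m\le n^{1/3}$ and $d=\lceil\sqrt{n/m}\rceil$. Expose the first $\lfloor n/(20d)\rfloor$ consecutive intervals of length $d$ in $\sigma$. At the start of an interval, call a block *eligible* if it is unmarked and fewer than $m/2$ of its positions have appeared. If the interval contains two positions of an eligible block, mark one such block and its first two positions in the interval.

At most $\sqrt{nm}/20\le n/(20m)$ blocks are ever marked, and at most $n/(10m)$ have had half their positions appear. Thus $\Theta(n/m)$ blocks are always eligible, each with $\Theta(m^2)$ remaining pairs.

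Given the earlier intervals, the number of eligible pairs in the next interval has mean $\Theta(d^2m/n)=\Theta(1)$. Its second moment is

$$O\big(d^2m/n+d^3m^2/n^2+d^4m^2/n^2\big)=O(1).$$

Each interval therefore produces a marked pair with conditional probability bounded below by an absolute constant. With probability $1-o(1)$, there are $\Omega(\sqrt{nm})$ marked pairs, in distinct blocks and disjoint intervals.

Realize the draws using independent uniforms $W_i$, drawing a one when $W_i$ is below the current marginal. Call a marked pair *exposed* if every earlier position of its block has $W_i\ge2/m$. Given $\sigma$, these events are independent and have probability at least $1/4$. Hence, for an absolute $c_1>0$, at least $2c_1\sqrt{nm}$ pairs are exposed with probability $1-o(1)$. On a valid run, the block of an exposed pair is open when the batch containing the pair's first position begins.

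Each round boundary separates at most one marked pair. Let $S$ count the marked pairs drawn within one batch from an open block. If $T\le c_1\sqrt{nm}$, then outside an event of probability $o(1)$, every valid run has $S\ge c_1\sqrt{nm}\ge c_1m^2$.

Each pair counted by $S$ draws two ones with conditional probability at least $m^{-2}$, independently within its round. So $\mathbf 1\{\text{history extendible}\}(1-m^{-2})^{-S}$, with $S$ updated each round, is a supermartingale. It follows that

$$Q(\operatorname{supp}P)\le e^{-c_1}+o(1),$$

which proves part 2 for a sufficiently small $c$. □
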